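\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\den}{\operatorname{den}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title[Optimal designs by one projection]{Optimal designs for rational models by one projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal design, Rational function regression, Semidefinite programming, Convex cone, Least squares}

\begin{document}

\begin{abstract}
Papp showed that in a regression model built from rational functions, the
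optimal designs for any admissible semidefinite representable criterion are
supported on the zeros of a polynomial computed by a semidefinite program.
We give a short, self-contained proof of this theorem in its full generality.
An optimal solution of the program is written down directly, as the normalized
residual of the projection of one matrix onto one cone. No duality, minimax, or
separation theorem is invoked; the only existence result needed is that a
nonempty closed subset of a Euclidean space contains a point nearest to a given
point. As a corollary, the solution so obtained has the smallest norm, and
admissibility can be replaced by a weaker geometric condition.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is the support of optimal approximate designs in the
linear model
\begin{equation}\label{eq:model}
 Y(t)=\sum_{i=1}^m\theta_if_i(t)+\varepsilon(t),\qquad t\in\I .
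\end{equation}
Here $\I\subset\R$ is a nonempty union of finitely many compact intervals, some
of which may be points, and the errors are uncorrelated, with mean zero and
precision $\omega(t)\ge0$. The functions $f_1,\dots,f_m$ and $\omega$ are
rational and have no poles in $\I$.

Our result is an elementary proof of the main theorem of Papp
\cite[Theorem~9]{Papp-12}: a single semidefinite program yields a polynomial
that vanishes on the support of the optimal designs. The theorem covers the
D-, E-, and A-criteria at once, along with every other criterion described by
strictly feasible linear matrix inequalities.

Descriptions of the support by a polynomial go back to Guest \cite{Guest-58}
and Hoel \cite{Hoel-58}, who treated D-optimality in polynomial regression.
The equivalence theorem of Kiefer and Wolfowitz \cite{KW-60} explains the
phenomenon, and Pukelsheim \cite{Puk-80} and Pukelsheim and Titterington
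\cite{PT-83} developed the corresponding duality theory for criteria that need
not be differentiable. The semidefinite approach was later carried over to
polynomial approximations of other models \cite{Papp-15} and, for Kiefer's
criteria, to multivariate polynomial regression \cite{DGHHL-19}.

The only earlier proof of Papp's theorem known to us is the original one
\cite[Appendix~B]{Papp-12}. It forms a Lagrangian over the compact set of
information matrices, exchanges maximization and minimization by quoting strong
duality under Slater's condition, and transforms the dual problem into the
stated program. The substance of the argument lies in the quoted theorem.

That theorem has several proofs, each with two stages. One can separate two
convex sets that may touch, and then rule out a degenerate multiplier
\cite[Section~5.3.2]{BV-04}. One can show that a linear image of a cone is
closed, and then separate \cite[Proposition~3.2.1]{KS-13}. Or one can prove
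duality for limiting values, and then show that the limiting value is the true
one \cite{Duffin-56}, \cite[Chapter~4]{GM-12}. Louren\c{c}o and Pataki
\cite[Section~2.3]{LP-22} list further proofs and recommend
\cite[Theorem~7]{LSZ-97} as a short one. Closest to our geometry is the account
of Kim and Kojima \cite{KK-21}, who describe conic duality by a cone, a
hyperplane, and a line; their proofs use the standard strong duality theorem.

Here we construct the solution directly. We build the optimal value of the
design problem into a cone whose generators correspond to the constraints of
the program. Optimality and admissibility show at once that a certain matrix
lies outside this cone, and its least squares residual, suitably scaled, solves
the program. The cone is closed by definition and the residual is nonzero, so
there is neither a closedness lemma nor a degenerate case.

The tools are classical. The residual calculation is the one behind Moreau's
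decomposition \cite{Moreau-62} and the usual nearest-point proof of Farkas'
lemma, and the passage to the support is the averaging argument familiar from
equivalence theorems. Our contribution is the choice of the cone and of the
point, which makes these two calculations suffice.

Section~\ref{sec:criteria} fixes the definitions, and Section~\ref{sec:main}
states the theorem and the construction. Two examples follow in
Section~\ref{sec:examples}, and a corollary in Section~\ref{sec:cone}. The
complete proof is Appendix~\ref{app:proof}, which can be read directly after
Section~\ref{sec:main}.

\subsection*{Notation}
We write $\Sy^k$ for the real symmetric matrices of order $k$ and $\Sy^k_+$ for
the positive semidefinite ones; $X\succcurlyeq0$ and $X\succ0$ mean that $X$ is
positive semidefinite and positive definite, respectively. Matrices carry the
inner product $\ip XY=\operatorname{tr}(XY)$ and the associated norm
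$\|\cdot\|$. Recall that $\ip XY\ge0$ when $X,Y\succcurlyeq0$. The adjoint of a
linear map $C$ is $C^*$, and $\den(r)$ is the denominator of a rational function
$r$ in lowest terms.

\section{Designs, criteria, and admissible representations}\label{sec:criteria}

A \emph{design} is a probability measure $\xi$ on $\I$ with finite support, and
$\xi_t$ denotes the unit mass at $t$. With $f=(f_1,\dots,f_m)^\T$, the
\emph{information matrix} of $\xi$ is
\[
 M(\xi)=\int_\I\omega(t)f(t)f(t)^\T\,d\xi(t).
\]
These matrices form the set
$\mathcal M=\operatorname{conv}\{M(\xi_t):t\in\I\}$.

A \emph{criterion} is a function $\Phi\colon\Sy^m_+\to\R\cup\{-\infty\}$; the
value $-\infty$ accommodates the A-criterion at singular matrices. Put
\[
 v=\sup_\xi\Phi(M(\xi)),
\]
and call a design \emph{$\Phi$-optimal} if it attains $v$.

The criteria of \cite{Papp-12} are given by $p$ matrix inequalities, which we
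collect into one. Let $\Sy=\Sy^{k_1}\times\dots\times\Sy^{k_p}$, regarded as a
space of block diagonal matrices.

\begin{definition}\label{def:rep}
A \emph{semidefinite representation} of $\Phi$ is a map
\[
 L(M,z,u)=A(M)+zB+C(u)+D,
\]
with $A\colon\Sy^m\to\Sy$ and $C\colon\R^l\to\Sy$ linear and $B,D\in\Sy$, such
that for all $M\in\Sy^m_+$ and $z\in\R$,
\begin{equation}\label{eq:rep}
 \Phi(M)\ge z\iff L(M,z,u)\succcurlyeq0\ \text{ for some }u\in\R^l .
\end{equation}
It is \emph{admissible} if $L(M(\xi^\circ),z^\circ,u^\circ)\succ0$ for some
design $\xi^\circ$, some $z^\circ\in\R$, and some $u^\circ\in\R^l$.
\end{definition}

\begin{example}[E-optimality]\label{ex:E}
The smallest eigenvalue is represented by $L(M,z)=M-zI$, with no auxiliary
variable $u$. Any $z^\circ<0$ shows that this representation is admissible.
\end{example}

We assume throughout that $v$ is finite. Nothing is lost: admissibility gives
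$v\ge z^\circ$, and $v<\infty$ whenever an optimal design exists. One does exist
if the upper level sets of $\Phi$ are closed, as in \cite{Papp-12}, because
$\Phi$ is then upper semicontinuous on the compact set $\mathcal M$.

\section{The support of optimal designs and semidefinite optimization}\label{sec:main}

Fix a polynomial $q$, positive on $\I$, for which every $q\,\omega f_if_j$ is a
polynomial. One choice is $q=(\den(\omega)\den(f_1)\cdots\den(f_m))^2$. Let $d$
bound the degrees of $q$ and of all the $q\,\omega f_if_j$, and let $P_d^\I$ be
the set of polynomials of degree at most $d$ that are nonnegative on $\I$.

\begin{theorem}[Papp]\label{thm:main}
In model \eqref{eq:model}, let $\Phi$ be a criterion with an admissible
semidefinite representation. Then the semidefinite program
\begin{subequations}\label{eq:sdp}
\begin{align}
 \underset{y\in\R,\ W\in\Sy,\ \pi}{\operatorname{minimize}}\quad & y\\
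 \operatorname{subject\ to}\quad
  & W\succcurlyeq0,\qquad \ip WB=-1,\qquad C^*(W)=0,\label{eq:W}\\
  & \pi(t)=q(t)\bigl(y-\ip W{A(M(\xi_t))+D}\bigr),\label{eq:pi}\\
  & \pi\in P_d^\I\label{eq:pos}
\end{align}
\end{subequations}
has an optimal solution, and its optimal value is $v$. If $(y,W,\pi)$ is any
optimal solution, then $\pi$ vanishes on the support of every $\Phi$-optimal
design.
\end{theorem}

The identity \eqref{eq:pi} expresses the coefficients of $\pi$ linearly in
$(y,W)$, and Appendix~\ref{app:poly} converts \eqref{eq:pos} to linear matrix
inequalities. This justifies calling \eqref{eq:sdp} a semidefinite program.

Written block by block, \eqref{eq:sdp} is the program of
\cite[Theorem~9]{Papp-12}, with one clarification. The proof there takes for
$q$ a common denominator of the $\omega f_if_j$ that is positive on $\I$, as we
do. The printed statement has the least common multiple of $\den(\omega)$ and
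the $\den(f_i^2)$, which need not clear the denominators: take
$\omega=f_1=1/(1+t^2)$. Our proof uses only that $q>0$ on $\I$, so the choice of
positive multiplier is immaterial.

The solution is constructed as follows. Put
\[
 G(t)=A(M(\xi_t))+vB+D,
\]
and let $\K\subseteq\Sy$ be the closure of the set of finite nonnegative
combinations of the matrices
\begin{equation}\label{eq:gen}
 G(t)\quad(t\in\I),\qquad C(u)\quad(u\in\R^l),\qquad
 -S\quad(S\in\Sy,\ S\succcurlyeq0).
\end{equation}
This is a closed convex cone, and we shall see that $-B\notin\K$. If $P$ is a
point of $\K$ nearest to $-B$, then $y=v$ and
\begin{equation}\label{eq:solution}
 \hat W=R/\|R\|^2,\qquad\text{where } R=-B-P,
\end{equation}
solve \eqref{eq:sdp}. The verification is in Appendix~\ref{app:proof}.

\section{Examples}\label{sec:examples}

The first example carries out the projection by hand. The second shows that
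admissibility cannot simply be omitted. In both we take $q=1$.

\begin{example}[E-optimal designs for a straight line]\label{ex:line}
Let $f(t)=(1,t)^\T$, $\omega=1$, and $\I=[-1,1]$, with the representation of
Example~\ref{ex:E}. Every information matrix has $M_{11}=1$, and equal masses at
$\pm1$ give $M=I$. Hence $v=1$ and
\[
 G(t)=\begin{pmatrix}0&t\\t&t^2-1\end{pmatrix}.
\]
All generators of $\K$ have nonpositive diagonal, and every symmetric matrix
with nonpositive diagonal is a nonnegative combination of $G(1)$, $G(-1)$, and a
negative semidefinite diagonal matrix. So $\K=\{X:X_{11}\le0,\ X_{22}\le0\}$,
and its point nearest to $-B=I$ is $P=0$. We obtain $\hat W=I/2$ and
$\pi(t)=(1-t^2)/2$, with zeros $\pm1$. This program also has an optimal solution
with $\pi=0$ \cite[Example~14]{Papp-12}, which the projection avoids here.
\end{example}

\begin{example}[An inadmissible representation]\label{ex:gap}
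Let $m=1$, $f_1=1$, $\omega(t)=t$, $\I=[1,2]$, and $\Phi(M)=\min(M,1)$. Every
design is optimal, and $v=1$. Borrowing a standard device for producing duality
gaps (cf.\ \cite{VB-96}), represent $\Phi$ by the three blocks
\[
 M-z,\qquad 1+u_1-z,\qquad\begin{pmatrix}0&u_1\\u_1&u_2\end{pmatrix}.
\]
The last block is positive semidefinite exactly when $u_1=0\le u_2$, and is
never positive definite. The equation $C^*(W)=0$ reads $(W_3)_{22}=0$ and
$W_2=-2(W_3)_{12}$. Thus \eqref{eq:W} forces $W_2=0$ and $W_1=1$, so that
$\pi(t)=y-t$. The optimal polynomial is $2-t$, which does not vanish on the
support of the optimal design $\xi_1$.
\end{example}

\section{Admissibility and the smallest solution}\label{sec:cone}

The proof of Theorem~\ref{thm:main} uses admissibility only to show that
$-B\notin\K$. This condition is exactly what is needed for the program to attain
the value $v$.

\begin{corollary}\label{cor:exact}
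For any semidefinite representation of $\Phi$, admissible or not,
\eqref{eq:sdp} has a feasible solution with $y=v$ if and only if $-B\notin\K$.
In that case all conclusions of Theorem~\ref{thm:main} hold, and $\hat W$ has
the smallest norm among the optimal matrices $W$.
\end{corollary}

\begin{proof}
If $-B\notin\K$, Steps~2 and~3 of Appendix~\ref{app:proof} apply unchanged.
Conversely, if $(v,W,\pi)$ is feasible, then $\ip WX\le0$ for each generator $X$
in \eqref{eq:gen}, and hence for all $X\in\K$. As $\ip W{-B}=1$, we get
$-B\notin\K$. Moreover $1=\ip W{R+P}\le\ip WR\le\|W\|\,\|R\|$, so
$\|W\|\ge1/\|R\|=\|\hat W\|$.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} asserts that a dual problem attains its value with no
gap, and the projection establishes both facts at once. The Lagrangian, the
strong duality theorem, and the successive reformulations of the original proof
are no longer needed.

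The argument also shows what each hypothesis is for. Once $v$ is finite,
Appendix~\ref{app:proof} uses neither compactness of $\mathcal M$ nor continuity
or monotonicity of $\Phi$. With $q=1$, and with \eqref{eq:pos} read as
nonnegativity of the function $\pi$ on $\I$, it applies to arbitrary regression
functions on an arbitrary design space. Rational functions and intervals serve
only to make \eqref{eq:sdp} a semidefinite program of finite size.

Formula \eqref{eq:solution} involves the unknown value $v$, so in computations
one would still solve \eqref{eq:sdp}. Nor does the formula guarantee that
$\pi\ne0$. Whether this can always be arranged by changing the basis and the
representation, as conjectured in \cite{Papp-12}, is not addressed here.

\appendix

\section{Nonnegativity over intervals as a semidefinite constraint}\label{app:poly}

The following argument is classical; it gives a weak form of the
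Markov--Luk\'acs theorem, for which see \cite{PR-00}. It is not used in
Appendix~\ref{app:proof}.

Constraint \eqref{eq:pos} can be imposed on each interval $[a,b]$ of $\I$
separately, and for $a=b$ it is a linear inequality. For $a<b$ put $\alpha=t-a$,
$\beta=b-t$, and $x=(1,t,\dots,t^{\lfloor d/2\rfloor})^\T$. A polynomial $\pi$
of degree at most $d$ is nonnegative on $[a,b]$ if and only if
\begin{equation}\label{eq:sos}
 \pi=\sum_{i,j\in\{0,1\}}\alpha^i\beta^j\,x^\T Q_{ij}\,x
 \qquad\text{for some matrices }Q_{ij}\succcurlyeq0 .
\end{equation}
Sufficiency is clear. Conversely, if $\pi\ne0$ is nonnegative on $[a,b]$, its
roots in $(a,b)$ have even multiplicity. So $\pi$ is a product of a positive
constant, quadratics $(t-r)^2+s^2$ with $r,s\in\R$, and linear factors that are
nonnegative on $[a,b]$. Each linear factor is a nonnegative combination of
$\alpha$ and $\beta$. Multiplying out writes $\pi$ as a sum of terms
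$\alpha^i\beta^jh^2$ of degree at most $d$, with $i,j\in\{0,1\}$. Each $h$ has
the form $c^\T x$, so $h^2=x^\T cc^\T x$, and \eqref{eq:sos} follows. Comparing
coefficients turns \eqref{eq:sos} into linear equations in $\pi$ and the
$Q_{ij}$.

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Recall that $\K$ is the closed convex cone generated by the matrices
\eqref{eq:gen}. By linearity of $A$, every design $\xi$ satisfies
\begin{equation}\label{eq:average}
 L(M(\xi),z,u)=\int_\I G\,d\xi+C(u)+(v-z)(-B).
\end{equation}

\medskip\noindent\emph{Step 1: $-B$ lies outside $\K$.}
Suppose that $\K$ contains a positive definite matrix. Such matrices form an
open subset of $\Sy$, so $\sum_jc_jG(t_j)+C(u)-S\succ0$ for some finite sum with
$c_j\ge0$ and $S\succcurlyeq0$. We may drop $S$, add a small positive multiple
of one $G(t)$, and rescale, so as to have $\sum_jc_j=1$. By \eqref{eq:average},
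the design $\xi=\sum_jc_j\xi_{t_j}$ then satisfies $L(M(\xi),z,u)\succ0$ for
$z=v$, and hence also for some $z>v$. By \eqref{eq:rep}, this contradicts the
definition of $v$.

So $\K$ does not contain the positive definite matrix
$L(M(\xi^\circ),z^\circ,u^\circ)$ provided by admissibility. Since
$z^\circ\le v$, identity \eqref{eq:average} writes this matrix as an element of
$\K$ plus a nonnegative multiple of $-B$. Therefore $-B\notin\K$.

\medskip\noindent\emph{Step 2: the residual gives a feasible solution with $y=v$.}
Let $P$ be a point of $\K$ nearest to $-B$, and let $R=-B-P\ne0$. If $X\in\K$ or
$X=-P$, then $P+sX\in\K$ for $0<s\le1$, so $\|R-sX\|^2\ge\|R\|^2$. Expanding,
dividing by $s$, and letting $s\to0$ gives $\ip RX\le0$. In particular
$\ip RP=0$, whence $\ip R{-B}=\|R\|^2$. Thus $\hat W=R/\|R\|^2$ satisfies
\[
 \ip{\hat W}B=-1,\qquad \ip{\hat W}X\le0\quad\text{for all }X\in\K .
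\]
Taking $X=-S$, $X=C(\pm u)$, and $X=G(t)$ yields, in turn,
\[
 \hat W\succcurlyeq0,\qquad C^*(\hat W)=0,\qquad
 \ip{\hat W}{A(M(\xi_t))+D}\le v\quad(t\in\I).
\]
As $q>0$ on $\I$, these are the constraints of \eqref{eq:sdp} with $y=v$.

\medskip\noindent\emph{Step 3: averaging over a design.}
Let $(y,W,\pi)$ be any feasible solution, and let $\xi$ be any design for which
$z=\Phi(M(\xi))$ is finite. Choose $u$ with $L(M(\xi),z,u)\succcurlyeq0$. The
constraints of \eqref{eq:sdp} give
\[
 0\le\int_\I\frac{\pi}{q}\,d\xi
  =y-z-\ip W{L(M(\xi),z,u)}\le y-\Phi(M(\xi)).
\]
Taking the supremum of $\Phi(M(\xi))$ shows that $y\ge v$. Hence the solution of
Step~2 is optimal, and the optimal value is $v$. Finally, if both $(y,W,\pi)$
and $\xi$ are optimal, the right-hand side is zero. The integral is a finite sum
of nonnegative terms, so $\pi$ vanishes at every support point of $\xi$. \qed

\end{document}
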